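# Discrete-Time Stochastic Averaging Has No Converse at Any Small Gain: Examples in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time systems with a small constant gain and a merely ergodic perturbation, exponential stability of the average system passes to the original system in a weak sense. We show that instability may fail to pass at every small gain simultaneously. Firstly, for a Baire-generic stationary sequence $\{Y_k\}$ of complex $2\times2$ matrices of norm at most one, the two Lyapunov exponents of the products of $I+\epsilon Y_k$ coincide for all complex $|\epsilon|<1$. Secondly, every complex $2\times2$ matrix, and every real $4\times4$ matrix without real eigenvalues, is the mean of a bounded mixing process whose growth rate is, to first order in the gain, the smallest that the trace allows. Finally, we construct a globally Lipschitz system in $\mathbb R^4$ whose average system has an almost globally attracting, exponentially stable equilibrium. With probability one, for all small gains and all initial states, the system itself converges exponentially to a saddle of the average system. The perturbations come with no quantitative mixing rate, and real dimensions two and three are not settled.

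## I. Introduction

Averaging replaces a slowly adapting random system by a deterministic, time-invariant one. It is used in two directions. Stability of the average system is taken as evidence that an algorithm works. Instability is taken as evidence that the algorithm will leave an equilibrium, such as a saddle of a cost function.

Liu and Krstic [1] justify the first direction for locally Lipschitz discrete-time systems, assuming only that the perturbation is ergodic. They prove almost sure approximation on a horizon that grows as the gain $\epsilon$ tends to zero, deduce a weak form of exponential stability, and apply it to extremum seeking. Instability is not among the properties that they transfer, and they leave stronger convergence for future work. We ask what ergodicity alone can say on the infinite horizon. In particular, must an unstable average system make the original system unstable for at least *some* small gains?

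For periodic and almost periodic signals, instability theorems are a classical part of averaging in adaptive control ([2], [3]). For fast Markov switching of cooperative linear systems, the top Lyapunov exponent converges to that of the average system under irreducibility assumptions ([4], [5]). The difficulty of proving such convergence without structure is discussed in [6]. For general ergodic sequences of matrices, the limit theorems in [1] and [7] do not reach the infinite horizon at a fixed gain. Vibrational control [8] and stabilization by noise [9] can stabilize systems with negative trace, but they use perturbations of large intensity. Here the perturbation is fixed and bounded while $\epsilon\to0$.

The closest negative results are the theorems of Mañé–Bochi type ([10], [11]), in which a small perturbation merges Lyapunov exponents by exchanging expanding and contracting directions. They treat one cocycle at a time. The exchange must be exponentially accurate, so a perturbation tuned to one gain need not work at nearby gains. For one-parameter families, subharmonicity has instead been used to produce *positive* exponents ([12], [13]). For example, a generic ergodic Schrödinger family has a positive exponent at almost every energy [12].

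In this paper, we merge the exponents on a whole complex disc of gains. In the first part, we treat linear systems in four steps:

1. We follow a long periodic sequence of matrices by a conjugate copy that cancels it exactly, for every gain.
2. We insert sparse commuting factors, so that the partial sums trace a thin V in the complex plane instead of retracing a segment.
3. We use polynomial approximation on the V and a gain-dependent change of variables to undo the conjugation while keeping the cancellation.
4. We pass to ergodic sequences by a category argument, and to mixing sequences by random pauses.

The change of variables is a dressing transformation from soliton theory ([14], [15]). The category argument follows the pattern of [10], [11], and the random pauses form a skew product studied in [16]. To our knowledge, the use of a complex V to make the cancellation simultaneous in the gain is new, as are the resulting theorems.

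In the second part, we apply the linear result to nonlinear systems. An equilibrium that is weakly exponentially stable in the sense of [1] can be abandoned by every trajectory, at every small gain, in favor of a saddle.

Section II formulates the problem. Section III states the linear results, Section IV gives the nonlinear application, and Section V concludes. The proofs are in the Appendix.

*Notation.* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{cond}F=|F||F^{-1}|$. The largest real part of an eigenvalue of $A$ is $\mu_{\max}(A)$. For a $2\times2$ matrix, $\operatorname{adj}A=(\operatorname{tr}A)I-A$; thus $A\operatorname{adj}A=(\det A)I$ and $|\operatorname{adj}A|=|A|$. Mixing is meant in the sense of ergodic theory.

## II. Problem Formulation of Converse Averaging

Consider the system and its average system
$$X_{k+1}=X_k+\epsilon f(X_k,Y_{k+1}),\tag{1}$$
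$$\dot{\bar X}=\bar f(\bar X),\qquad \bar f(x)=Ef(x,Y_1).\tag{2}$$
We mainly study the linear case
$$X_{k+1}=(I+\epsilon Y_{k+1})X_k,\tag{3}$$
where the $Y_k$ are real or complex $n\times n$ matrices.

**Assumption 1.** The process $\{Y_k\}$ is bounded, strictly stationary and ergodic, with mean $\bar A$. It does not depend on $\epsilon$.

Under this assumption, the averaging theorems of [1] apply to (3). For $z\in\mathbb C$, put
$$\Phi_k(z)=(I+zY_k)\cdots(I+zY_1).$$
By the subadditive ergodic theorem [17], the top Lyapunov exponent satisfies
$$\lambda(\epsilon)=\inf_k\frac1kE\log|\Phi_k(\epsilon)|=\lim_{k\to\infty}\frac1k\log|\Phi_k(\epsilon)|\quad\text{a.s.}$$
The following bounds are standard.

**Lemma 1.** Under Assumption 1,
$$\frac{\operatorname{Re}\operatorname{tr}\bar A}{n}\le\liminf_{\epsilon\downarrow0}\frac{\lambda(\epsilon)}\epsilon\le\limsup_{\epsilon\downarrow0}\frac{\lambda(\epsilon)}\epsilon\le\mu_{\max}(\bar A).\tag{4}$$

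*Proof.* See Appendix A.

The upper bound is the rate predicted by the average system. A converse averaging theorem would have to improve the lower bound, at least along a sequence of gains.

## III. Statements of Results on Linear Systems

### A. Generic stationary perturbations

Let $\mathbb B$ be the closed unit ball of $\mathbb C^{2\times2}$. Let $\mathcal M$ be the set of shift-invariant probability measures on $\mathbb B^{\mathbb Z}$. It is compact and metrizable in the weak topology.

**Theorem 2.** There is a dense $G_\delta$ set $\mathcal R\subset\mathcal M$ such that every process $\{Y_k\}$ with law in $\mathcal R$ is ergodic and, almost surely,
$$\lim_{k\to\infty}\frac1k\max_{|z|\le r}\log\operatorname{cond}\Phi_k(z)=0\qquad\text{for every }0<r<1.\tag{5}$$

*Proof.* See Appendices B–E.

### B. Perturbations with a prescribed mean

**Theorem 3.** Let $\bar A\in\mathbb C^{2\times2}$ and $\eta>0$. There exist $\epsilon_0>0$ and a bounded, stationary, mixing process $\{Y_k\}$ in $\mathbb C^{2\times2}$ with
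$$EY_1=\bar A,\qquad E|Y_1-\bar A|<\eta,$$
such that, almost surely, for all $\epsilon\in(0,\epsilon_0]$ and all $X_0\ne0$, the solution of (3) satisfies
$$\lim_{k\to\infty}\frac1k\log|X_k|=\frac12E\log|\det(I+\epsilon Y_1)|=\frac\epsilon2\operatorname{Re}\operatorname{tr}\bar A+O(\epsilon^2).\tag{6}$$

*Proof.* See Appendix F.

**Corollary 4.**

(i) Let $\bar A$ be a real $4\times4$ matrix without real eigenvalues. Then Theorem 3 holds with a real process and with the limit $\frac\epsilon4\operatorname{tr}\bar A+O(\epsilon^2)$.

(ii) For each $n\ge4$, there is a nonempty open set of real $n\times n$ matrices $\bar A$ with $\mu_{\max}(\bar A)>0$ and the following property. For some bounded, stationary, mixing real process with mean $\bar A$, almost surely all solutions of (3) tend to zero exponentially, for all sufficiently small $\epsilon>0$.

*Proof.* See Appendix F.

**Remark III.1.** The lower bound in (4) is therefore attained for every complex $2\times2$ mean. If $\operatorname{Re}\operatorname{tr}\bar A<0$, some zero-mean perturbation stabilizes (3) at all small gains. If $\operatorname{Re}\operatorname{tr}\bar A>0$, none does, by Lemma 1.

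**Remark III.2.** There is no conflict with [1]. For fixed $T$ and small $\epsilon$, the solutions follow the average system for $T/\epsilon$ steps, and their growth is undone later. The constant in the exponential estimate depends on the sample and on $\epsilon$.

## IV. Convergence to a Saddle of the Average System

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(x_1,x_2)$. For $\omega\in\{0,1\}$, define
$$\bar A=\operatorname{diag}(1,-3),\qquad c_\omega(x)=-\frac{2|x|^2+i\omega\operatorname{Im}x_1}{1+|x|^2},\qquad \bar f_\omega(x)=\bar Ax+c_\omega(x)x.\tag{7}$$
The origin is a hyperbolic saddle of $\bar f_\omega$.

**Theorem 5.** For each $\omega\in\{0,1\}$, there exist $\epsilon_0>0$, a bounded, stationary, mixing process $\{Y_k\}$, and a smooth $f$ with average $\bar f_\omega$, globally Lipschitz in $x$ uniformly over the values of $Y_k$, such that the following hold.

(i) Almost surely, for all $\epsilon\in(0,\epsilon_0]$ and all $X_0$, the solution of (1) satisfies
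$$\limsup_{k\to\infty}\frac1k\log|X_k|\le-\frac\epsilon2.$$

(ii) If $\omega=1$, then $x^*=(1,0)$ is an exponentially stable equilibrium of (2). It attracts every initial state with $x_1\notin(-\infty,0]$.

(iii) If $\omega=0$, then $\bar f_0=-\nabla\varphi$, where
$$\varphi(x)=\tfrac12|x_1|^2+\tfrac52|x_2|^2-\log(1+|x|^2).$$
Every solution of (2) with $x_1(0)\neq0$ converges to a global minimizer of $\varphi$.

*Proof.* See Appendix G.

**Remark IV.1.** In case (ii), [1, Theorem 4] shows that $x^*$ is weakly exponentially stable. Yet the fraction of time that any trajectory spends near $x^*$ tends to zero, at every small gain. In case (iii), system (1) is a gradient method whose gradient estimates are unbiased in the stationary mean, and it always converges to a strict saddle.

**Remark IV.2.** The noise in Theorem 5 is temporally dependent and vanishes at the saddle, so nonconvergence theorems such as [18] do not apply. The theorem concerns the general theory of [1]. It makes no claim about the single-parameter extremum seeking schemes of that paper.

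## V. Concluding Remarks

Under ergodicity alone, and even under mixing, the average system bounds the exponential growth rate of a linear system from above but need not predict it at any small gain. For complex $2\times2$ systems, the trace bound is the exact limit of what can be guaranteed from below. A general instability theorem therefore needs a further hypothesis on the perturbation or on the system.

Our proof uses two special facts: a $2\times2$ matrix is similar to its adjugate, and its commutant contains complex directions. It does not cover real systems of dimension two or three, and it does not show that the trace bound is attained for arbitrary larger matrices.

## Appendix: Proofs of the Results

### A. Proof of Lemma 1

We have $|\Phi_k|^n\ge|\det\Phi_k|$ and $\log|\det(I+\epsilon Y_k)|=\epsilon\operatorname{Re}\operatorname{tr}Y_k+O(\epsilon^2)$. This gives the lower bound.

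Fix $T>0$ and put $k=\lfloor T/\epsilon\rfloor$. By [1, Lemma 1], $\Phi_k(\epsilon)\to e^{T\bar A}$ almost surely as $\epsilon\to0$. Bounded convergence gives
$$\frac{\lambda(\epsilon)}\epsilon\le\frac{E\log|\Phi_k(\epsilon)|}{k\epsilon}\longrightarrow\frac1T\log|e^{T\bar A}|.$$
Now let $T\to\infty$. ∎

### B. Two lemmas on polynomial matrices

A *word* is a finite sequence $w=(A_1,\dots,A_m)$ in $\mathbb C^{2\times2}$. Its entries are its *letters*, its length is $\ell(w)=m$, and its product is
$$w(z)=(I+zA_m)\cdots(I+zA_1).$$
The sum of the letters is $w'(0)$. In a concatenation $uv$, the word $u$ comes first, so $(uv)(z)=v(z)u(z)$. We write $F\sim G$ if $F=\chi G$ for a scalar rational function $\chi$ with $\chi(0)=1$. Put
$$\mathsf U(h)=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad \mathsf L(h)=\begin{pmatrix}1&0\\h&1\end{pmatrix},\qquad J_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

**Lemma 6.** Let $\theta>0$. Let $F$ be a polynomial $2\times2$ matrix with $F(0)=I$ and $\det F(z)\ne0$ for $|z|\le1/\theta$. Then $F\sim u(z)$ for a word $u$ whose letters have norm at most $\theta$.

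*Proof.* Let $\mathcal H$ be the set of rational matrices equivalent under $\sim$ to the product of such a word. It is a group, because $(I+zA)^{-1}\sim I+z\operatorname{adj}A$.

If $h$ is a polynomial with $h(0)=1$ and no zero in $|z|\le1/\theta$, factoring $h$ shows that $\operatorname{diag}(h,1)$ and $\operatorname{diag}(1,h)$ lie in $\mathcal H$.

Let $C$ be a constant invertible matrix and $a=\theta/\operatorname{cond}C$. Then $\mathcal H$ contains $C\operatorname{diag}(1+az,1)C^{-1}$. It also contains $C\mathsf U(tz)C^{-1}$ for $|t|\le a$, and hence for all $t\in\mathbb C$. Conjugating the second matrix by powers of the first gives $C\mathsf U(tz(1+az)^j)C^{-1}\in\mathcal H$. Therefore $\mathcal H$ contains all constant conjugates of $\mathsf U(h)$ and $\mathsf L(h)$, for every polynomial $h$ with $h(0)=0$.

The Euclidean algorithm on the first column gives $F=F_1F_2$. Here $F_1$ is a product of matrices $\mathsf U(h)$ and $\mathsf L(h)$ with polynomial $h$, and $F_2$ is polynomial and upper triangular. Split each $h$ as $(h-h(0))+h(0)$ and move the constant factors to the right. This gives $F_1=HF_1(0)$ with $H\in\mathcal H$. Since $F_1(0)=F_2(0)^{-1}$,
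$$H^{-1}F=F_2(0)^{-1}F_2=\begin{pmatrix}h_1&h\\0&h_2\end{pmatrix}=\operatorname{diag}(1,h_2)\,\mathsf U(h)\operatorname{diag}(h_1,1),$$
where $h_1(0)=h_2(0)=1$, $h(0)=0$ and $h_1h_2=\det F$. All three factors lie in $\mathcal H$. ∎

We next use a theorem of Guralnick [19]: *two holomorphic square matrices on a noncompact connected Riemann surface that are holomorphically similar near every point are globally holomorphically similar.*

**Lemma 7.** Let $K$ be a polynomial $2\times2$ matrix such that $K(0)$ has distinct eigenvalues. Suppose that $JK(0)J^{-1}=\operatorname{adj}K(0)$ for a constant matrix $J$. For every $\theta>0$, there is a polynomial matrix $B$ with $B(0)=I$, invertible for $|z|\le1/\theta$, such that
$$JKJ^{-1}B=B\operatorname{adj}K.\tag{A.1}$$

*Proof.* Write $K=\frac12(\operatorname{tr}K)I+hK_0$, where $h$ is the greatest common divisor of the entries of the traceless part of $K$. Then $K_0(z)$ is traceless and nonzero for every $z$, and $\operatorname{adj}K=\frac12(\operatorname{tr}K)I-hK_0$.

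Near any point, choose a constant vector $e$ such that $e$ and $K_0e$ are independent. The matrix that fixes $e$ and sends $K_0e$ to $-K_0e$ is holomorphic and invertible there. It anticommutes with $K_0$, because $K_0^2$ is scalar. Thus $\operatorname{adj}K$ is locally similar to $K$, and so to $JKJ^{-1}$. By [19], equation (A.1) has an entire, everywhere invertible solution $B$.

The matrix $B(0)$ commutes with $\operatorname{adj}K(0)$, whose eigenvalues are distinct. Hence $B(0)=\exp(a_0I+a_1\operatorname{adj}K(0))$ for some $a_0,a_1\in\mathbb C$. Replacing $B$ by $B\exp(-a_0I-a_1\operatorname{adj}K)$, we obtain $B(0)=I$.

Equation (A.1) is a homogeneous linear system with polynomial coefficients in the four entries of $B$. By the Smith normal form, every entire solution is a combination, with entire coefficients, of finitely many polynomial solutions. Replace these coefficients by Taylor polynomials of high degree. This preserves (A.1), the value at zero, and invertibility on $|z|\le1/\theta$. ∎

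### C. Factorization along a V

Let $\mathcal W$ be the Banach algebra of series $\sum_{j\in\mathbb Z}a_jZ^j$, with $a_j\in\mathbb C^{2\times2}$ and norm $\sum_j|a_j|$. Let $\mathcal W_-$ and $\mathcal W_+$ be the subalgebras with powers $j\le0$ and $j\ge1$, respectively. Let $\mathcal G_-$ be the group of units of $\mathcal W_-$. Let $\mathcal G_+$ be the group of elements of $I+\mathcal W_+$ whose inverses lie in $I+\mathcal W_+$.

Put $\mathcal F=\mathcal G_-\mathcal G_+$. Since $\mathcal G_-\cap\mathcal G_+=\{I\}$, each $F\in\mathcal F$ has a unique factorization $F=F^-F^+$, the classical Birkhoff factorization. Let $\pi(F)=F^-(\infty)$ be the constant coefficient of $F^-$. For $G\in\mathcal G_-$, $H\in\mathcal G_+$ and a constant invertible $C$, we have $GFHC\in\mathcal F$ and
$$\pi(GFHC)=G(\infty)\,\pi(F)\,C.\tag{A.2}$$

*The set $\mathcal F$ is open, and the factors and their inverses are continuous on it.* Indeed, the derivative at zero of the map $(a,b)\mapsto(I+a)(I+b)$ is an isomorphism from $\mathcal W_-\times\mathcal W_+$ to $\mathcal W$. The inverse function theorem gives the claim near $I$. For $\tilde F$ near a general $F\in\mathcal F$, apply this to $(F^-)^{-1}\tilde F(F^+)^{-1}$. We shall use this continuity uniformly near compact subsets of $\mathcal F$.

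For $x\in\mathbb C$, put $D(x)=\operatorname{diag}(e^{xZ},1)\in\mathcal G_+$.

**Lemma 8.** Let $\alpha,\beta$ be nonzero complex numbers with $\alpha/\beta\notin\mathbb R$. Let $V=[0,\alpha]\cup[0,\beta]$ and $0<\delta<1$. There is $\Gamma\in\mathcal W$ such that $D(x)\Gamma\in\mathcal F$ for all $x\in V$, and $g(x)=\pi(D(x)\Gamma)$ satisfies
$$|g(x)^{\pm1}|\le10\quad(x\in V),$$
$$|g(t\alpha)-I|\le\delta,\qquad|g(t\beta)-J_0|\le\delta\quad(\delta\le t\le1).$$

*Proof.* The set $V$ has empty interior and connected complement. By Mergelyan's theorem [20, Theorem 20.5], polynomials are dense in $C(V)$. They are therefore dense in $L^1(V)$ with respect to arc length.

For a scalar series $P=\sum_{j\ge0}p_jZ^{-j}$ whose coefficients grow at most geometrically, define
$$\hat P(x)=\sum_{j\ge0}p_j\frac{x^j}{j!}.$$
If $\sum|p_j|<\infty$, then $\hat P(x)$ is the constant coefficient of $e^{xZ}P$. In that case $D(x)\mathsf U(P)=\mathsf U(e^{xZ}P)D(x)$. Splitting $e^{xZ}P$ into nonpositive and positive powers gives
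$$D(x)\mathsf U(P)\in\mathcal F,\qquad \pi(D(x)\mathsf U(P))=\mathsf U(\hat P(x)).\tag{A.3}$$

*Step 1: a scalar series.* Suppose that $Q$ has no constant term, and put $\phi=\hat Q'$. Checking on monomials shows that
$$\widehat{QP}(x)=\int_0^x\phi(y)\hat P(x-y)\,dy=:(\mathcal C_\phi\hat P)(x),$$
with integration along the segment. Hence $\widehat{e^{\pm Q}}=\exp(\pm\mathcal C_\phi)1$.

On the continuous functions on either leg of $V$, the norm of $\mathcal C_\phi$ is at most the $L^1$ norm of $\phi$ on that leg. So the restriction of $\widehat{e^{\pm Q}}$ to a leg depends only on the restriction of $\phi$ to that leg. This dependence is continuous from $L^1$ to the uniform norm.

Choose $L>0$ with $e^{-L\delta}\le\delta/4$, and consider the series
$$Q_\alpha=-\log\Big(1+\frac L{\alpha Z}\Big),\qquad Q_\beta=\log\Big(1+\frac L{\beta Z}\Big).$$
They satisfy $\widehat{e^{Q_\alpha}}(t\alpha)=\widehat{e^{-Q_\beta}}(t\beta)=e^{-Lt}$.

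Take a polynomial $\phi$ that is $L^1$-close to $\hat Q_\alpha'$ on $[0,\alpha]$ and to $\hat Q_\beta'$ on $[0,\beta]$. Then $\phi=\hat Q'$ for a polynomial $Q$ in $1/Z$ without constant term. Put $P=e^Q$. Both $P$ and $P^{-1}$ have summable coefficients and constant term one. If the approximation is close enough, then
$$\max\big\{|\hat P(t\alpha)|,\ |\widehat{P^{-1}}(t\beta)|\big\}\le\begin{cases}2,&0\le t\le1,\\ \delta/2,&\delta\le t\le1.\end{cases}\tag{A.4}$$

*Step 2: two explicit factorizations.* Put $\Gamma_1=\operatorname{diag}(P^{-1},1)\mathsf U(P)$. Direct multiplication gives
$$\mathsf L(-1)\Gamma_1=\begin{pmatrix}P^{-1}&1\\-P^{-1}&0\end{pmatrix}=\operatorname{diag}(1,P^{-1})\,\mathsf U(-P^{-1})J_0.$$
Diagonal factors commute with $D(x)$. By (A.2) and (A.3), both products below lie in $\mathcal F$, and
$$\begin{aligned}\pi(D(x)\Gamma_1)&=\mathsf U(\hat P(x)),\\ \pi\big(\mathsf L(1)D(x)\mathsf L(-1)\Gamma_1\big)&=\mathsf L(1)\,\mathsf U\big(-\widehat{P^{-1}}(x)\big)J_0.\end{aligned}\tag{A.5}$$

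*Step 3: joining the legs.* Let $0<\gamma<\delta$. Consider the continuous function on $V$ that equals $0$ on $[0,\alpha]$ and $-\min(1,t/\gamma)$ at $t\beta$. Choose a polynomial $h$ uniformly within $\gamma$ of it. Let $R$ be the polynomial in $1/Z$ with $\hat R(-x)=h(x)$, and set
$$\Gamma=\mathsf L(R)\Gamma_1.$$

Split $e^{-xZ}R=R_x^-+R_x^+$ into nonpositive and positive powers. The constant coefficient of $R_x^-$ is $h(x)$, and
$$D(x)\Gamma=\mathsf L(R_x^-)\,\big[\mathsf L(R_x^+)D(x)\big]\,\Gamma_1.\tag{A.6}$$
We have $R_0^+=0$ and $\partial_xR_x^+=-Z(R_x^++h(x))$. Therefore
$$R_x^+=-Z\int_0^xe^{-(x-y)Z}h(y)\,dy.$$

Keep $P$ fixed and let $\gamma\to0$. Then $h\to0$ in $L^1([0,\alpha])$ and $h\to-1$ in $L^1([0,\beta])$. Thus the bracket in (A.6) converges in $\mathcal W$, uniformly in $x$. On $[0,\alpha]$ its limit is $D(x)$, and on $[0,\beta]$ its limit is
$$\mathsf L(1-e^{-xZ})D(x)=\mathsf L(1)D(x)\mathsf L(-1).$$
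By (A.2), (A.5) and the continuity of the factorization, $D(x)\Gamma\in\mathcal F$ on $V$ for small $\gamma$. Moreover, uniformly in $x$,
$$g(x)=\begin{cases}\mathsf L(h(x))\,\mathsf U(\hat P(x))+o(1),&x\in[0,\alpha],\\[2pt] \mathsf L(h(x)+1)\,\mathsf U\big(-\widehat{P^{-1}}(x)\big)J_0+o(1),&x\in[0,\beta].\end{cases}$$

All arguments of $\mathsf L$ and $\mathsf U$ here have modulus at most two. The main terms and their inverses therefore have norm at most nine. For $t\ge\delta$, we have $|h(t\alpha)|\le\gamma$ and $|h(t\beta)+1|\le\gamma$. Together with (A.4), this proves the lemma for small $\gamma$. ∎

### D. Cancellation for all gains

Fix $0<r<1$. For a word with letters in $\mathbb B$, put
$$\kappa_r(w)=\max_{|z|\le r}\log\operatorname{cond}w(z).$$
This quantity is nonnegative, continuous in the letters, and subadditive under concatenation. The function $\log\operatorname{cond}w(z)$ is subharmonic on the unit disc, so the maximum is attained on $|z|=r$.

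Call a word $v$ *$\eta$-close* to $w$ if deleting at most $\eta\,\ell(v)$ of its letters leaves a word that differs from a power of $w$ by at most $\eta$ in each letter.

**Lemma 9.** Let $w$ be a word whose letters have norm less than one and whose letter sum has distinct eigenvalues. For every $\eta>0$, there is a word $v$ with letters in $\mathbb B$ that is $\eta$-close to $w$ and satisfies $\kappa_r(v)<\eta\,\ell(v)$.

*Proof.* Decrease $\eta$ so that the closed $\eta$-balls around the letters of $w$ lie in $\mathbb B$. Write
$$w(z)=I+zK(z),\qquad \Sigma=K(0)=T\operatorname{diag}(s_1,s_2)T^{-1}.$$
Put $s=s_1-s_2\neq0$, $J=TJ_0T^{-1}$, $C=\operatorname{cond}T$ and $\theta=(200C^4)^{-1}$. Then $J\Sigma J^{-1}=\operatorname{adj}\Sigma$. For a word $u$, let $u^J$ be obtained by replacing each letter $A$ by $JAJ^{-1}$.

*Step 1: a reference word.* Take $B$ from Lemma 7. Fix an integer $p$ so large that $I+zK/p$ and $I+izK/p$ are invertible for $|z|\le1/\theta$. Lemma 6 gives words $b,c,d$, with letters of norm at most $\theta$, such that
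$$b(z)\sim B(z),\qquad c(z)\sim I+\frac zpK(z),\qquad d(z)\sim I+\frac{iz}pK(z).$$
The matrices $w(z),c(z),d(z)$ commute. By (A.1) and the linearity of $\operatorname{adj}$,
$$w^J(z)b(z)=b(z)\operatorname{adj}w(z),\qquad c^J(z)b(z)=b(z)\operatorname{adj}c(z).\tag{A.7}$$

Three parameters remain. They will be chosen in this order: a large integer $q$, a small $\delta\in(0,1/4)$, and a large integer $N$. Constants in $O(\cdot)$ may depend on everything except $N$ and the position in the word.

Put $M=\lceil\delta N\rceil$ and define
$$u=(w^qd)^{N-M}\,(c^{pq}d)^M\;b\;\big((c^J)^{pq}\big)^M\,\big((w^J)^q\big)^{N-M}=(A_1,\dots,A_m).$$
There are $N$ blocks before $b$ and $N$ blocks after it. For large $N$, we have $m\ge qN$. By (A.7), the factors $w$ and $c$ cancel against their adjugates, so
$$u(z)\sim b(z)\,d(z)^N.\tag{A.8}$$

*Step 2: the partial products follow a V.* Modulo scalar matrices, each block before $b$ has letter sum $(q+i/p)\Sigma$, and each block after $b$ has letter sum $-q\Sigma$. Put
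$$\alpha=-(q+i/p)s,\qquad\beta=-qs.$$
Then $\alpha/\beta\notin\mathbb R$.

Substitute $z=Z/N$. In $\mathcal W$, the products of the blocks before and after $b$ are, respectively,
$$e^{\tau Z/N}\,TD(-\alpha/N)T^{-1}+O(N^{-2}),\qquad e^{\tau Z/N}\,TD(\beta/N)T^{-1}+O(N^{-2}),$$
where $\tau\in\mathbb C$ depends only on the type of the block. The word $b$ and any incomplete block have product $I+O(1/N)$.

Let $\Pi_k=(I+ZA_k/N)\cdots(I+ZA_1/N)$, with $\Pi_0=I$. Every block product has norm $1+O(1/N)$, so telescoping gives
$$\Pi_k=e^{\tau_kZ}\,TD(x_k-\alpha)T^{-1}+O(1/N),\qquad \tau_k=O(1).\tag{A.9}$$
Up to the end of $b$, here $x_k=(1-j/N)\alpha$, where $j$ counts the completed blocks before $b$. Afterwards $x_k=(j/N)\beta$, where $j$ counts the completed blocks after $b$.

Take $\Gamma$ and $g$ from Lemma 8, and set
$$F_k=\Pi_k\,TD(\alpha)\Gamma T^{-1}.$$
By (A.9), $F_k$ is within $O(1/N)$ of $e^{\tau_kZ}TD(x_k)\Gamma T^{-1}$. These last elements lie in a compact subset of $\mathcal F$ that does not depend on $N$. Hence, for large $N$, every $F_k$ lies in $\mathcal F$, the norms of $(F_k^-)^{\pm1}$ are $O(1)$, and
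$$g_k:=\pi(F_k)=Tg(x_k)T^{-1}+o(1)\quad\text{uniformly in }k.\tag{A.10}$$
In particular, $|g_k^{\pm1}|\le11C$.

*Step 3: dressing.* The identity $F_k=(I+ZA_k/N)F_{k-1}$ gives
$$(F_k^-)^{-1}(I+ZA_k/N)F_{k-1}^-=F_k^+(F_{k-1}^+)^{-1}.$$
The left side contains no power of $Z$ above the first. The right side lies in $I+\mathcal W_+$. Both sides therefore equal $I+Z\tilde A_k/N$, where
$$\tilde A_k=g_k^{-1}A_kg_{k-1}.$$
Define $v=(\tilde A_1,\dots,\tilde A_m)$. Multiplying these identities yields the exact relation
$$v(Z/N)=(F_m^-)^{-1}\,u(Z/N)\,F_0^-.\tag{A.11}$$

*Step 4: the letters of $v$.* If $A_k$ belongs to a copy of $b$, $c$, $c^J$ or $d$, then $|\tilde A_k|\le121C^4\theta<1$. The proportion of these letters is at most
$$\frac{\ell(d)}q+2p\,\ell(c)\,\delta+O(1/N).\tag{A.12}$$

If $A_k$ belongs to a copy of $w$, then $x_{k-1},x_k\in[\delta\alpha,\alpha]$. By (A.10), $g_{k-1}$ and $g_k$ are within $C\delta+o(1)$ of $I$. If $A_k$ belongs to a copy of $w^J$, they are likewise within $C\delta+o(1)$ of $J$.

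In both cases, for small $\delta$ and large $N$, the letter $\tilde A_k$ is within $\eta$ of the corresponding letter of $w$. Thus all letters of $v$ lie in $\mathbb B$.

*Step 5: the condition number.* The series $(F_m^-)^{\pm1}$ and $(F_0^-)^{\pm1}$ converge for $|Z|\ge1$ and are bounded there by their norms. Hence (A.11) holds for all $|Z|\ge1$. Take $N\ge1/r$ and evaluate at $Z=Nz$ with $|z|=r$. By (A.8),
$$\kappa_r(v)\le N\kappa_r(d)+O(1),\qquad\text{so}\qquad\frac{\kappa_r(v)}{\ell(v)}\le\frac{\kappa_r(d)}q+O(1/N).\tag{A.13}$$

The words $b,c,d$ and the integer $p$ do not depend on $q,\delta,N$. Choose $q$ large, then $\delta$ small, and then $N$ large. The right sides of (A.12) and (A.13) become smaller than $\eta$, and the requirements of Step 4 hold. ∎

### E. Proof of Theorem 2

For a word $w$ with letters in $\mathbb B$, let $\nu_w\in\mathcal M$ be the law of its periodic repetition with a uniformly distributed phase. These laws are dense in $\mathcal M$, and the ergodic laws form a dense $G_\delta$ subset of $\mathcal M$ [21]. Perturbing the letters shows that the laws $\nu_w$ with $w$ as in Lemma 9 are still dense.

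Define
$$\Lambda_r(\nu)=\inf_k\frac1k\int\kappa_r(A_1,\dots,A_k)\,d\nu.$$
As an infimum of continuous functions, $\Lambda_r$ is upper semicontinuous. Subadditivity gives $\Lambda_r(\nu_v)\le\kappa_r(v)/\ell(v)$.

Suppose that $v$ is $\eta$-close to $w$. Among the windows of length $k$ in the periodic repetition of $v$, a proportion at most $k\eta$ contains a deleted letter. The others are within $\eta$, letter by letter, of the corresponding windows in the repetition of $w$. Hence $\nu_v\to\nu_w$ as $\eta\to0$.

By Lemma 9, the set $\{\Lambda_r<a\}$ is therefore open and dense for all $0<r<1$ and $a>0$. Let $\mathcal R$ be the set of ergodic laws in
$$\bigcap_{j\ge2}\{\Lambda_{1-1/j}<1/j\}.$$
By Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set. Since $\Lambda_r$ is nondecreasing in $r$, it vanishes on $\mathcal R$ for every $r<1$. For an ergodic law $\nu$, the subadditive ergodic theorem [17] gives
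$$\frac1k\kappa_r(Y_1,\dots,Y_k)\to\Lambda_r(\nu)\quad\text{a.s.}$$
Applying this to $r=1-1/j$ for all $j\ge2$ proves (5). ∎

### F. Proofs of Theorem 3 and Corollary 4

The next lemma is a weak form of a result of Meilijson [16]. We include its short proof.

**Lemma 10.** Let $\{A_k\}_{k\in\mathbb Z}$ be stationary and ergodic. Let $\xi_1,\xi_2,\dots\in\{0,1\}$ be i.i.d., independent of $\{A_k\}$, and equal to zero with probability $\rho\in(0,1)$. Put $S_k=\xi_1+\dots+\xi_k$. Then $(\xi_k,\xi_kA_{S_k})_{k\ge1}$ is stationary and mixing.

*Proof.* Let $\sigma$ be the shift. The map $\Theta(\xi,A)=(\sigma\xi,\sigma^{\xi_1}A)$ preserves the product law, and the process is $(\xi_1,\xi_1A_1)\circ\Theta^{k-1}$.

Let $\mathcal U\psi=\psi\circ\sigma$ be the unitary operator on square-integrable functions of $A$. Take bounded functions $G_1=\phi_1(\xi_1,\dots,\xi_m)\psi_1(A)$ and $G_2=\phi_2(\xi)\psi_2(A)$. For $k\ge m$, independence gives
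$$E[G_1\cdot G_2\circ\Theta^k]=E\phi_2\cdot E\Big[G_1\cdot\big((\rho+(1-\rho)\mathcal U)^{k-m}\psi_2\big)(\sigma^{S_m}A)\Big].$$
By the spectral theorem and ergodicity, $(\rho+(1-\rho)\mathcal U)^k\psi_2\to E\psi_2$ in $L^2$. The right side therefore tends to $EG_1\,EG_2$. Such functions span a dense subspace of $L^2$. ∎

*Proof of Theorem 3.* We first construct a mixing process with the required mean and deviation for which (5) holds with some radius $\epsilon_0>0$.

If $\bar A$ has a double eigenvalue, take $Y_k\equiv\bar A$. Then $\operatorname{cond}\Phi_k(z)=O(k^2)$, uniformly for small $z$.

Otherwise, rescale so that $|\bar A|<1$. Choose $\nu_j\in\mathcal R$ converging to the point mass at the constant sequence $\bar A$. Then $\int|A_1-\bar A|\,d\nu_j\to0$, so the means $\bar A_j$ tend to $\bar A$. The eigenvalues of $\bar A$ are simple, so eigenvalues and suitably normalized eigenvectors vary continuously near $\bar A$. Hence, for large $j$, there are scalars $b_j\to1$, $c_j\to0$ and matrices $T_j\to I$ with
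$$\bar A=b_jT_j\bar A_jT_j^{-1}+c_jI.$$

Let $\{A_k\}$ have law $\nu_j$. In the notation of Lemma 10, put
$$Y_k=\xi_k\frac{b_j}{1-\rho}T_jA_{S_k}T_j^{-1}+(1-\xi_k)\frac{c_j}\rho I.$$
This process is bounded, stationary and mixing, with mean $\bar A$. As $j\to\infty$, we have $E|Y_1-\bar A|\to2\rho|\bar A|$. Fix a small $\rho$ and then a large $j$ so that $E|Y_1-\bar A|<\eta$.

Scalar factors do not change condition numbers. For a sufficiently small $\epsilon_0$, Theorem 2 therefore gives
$$\max_{|z|\le\epsilon_0}\log\operatorname{cond}\Phi_k(z)\le2\log\operatorname{cond}T_j+\kappa_{1/2}(A_1,\dots,A_{S_k})=o(k)\quad\text{a.s.}$$

For an invertible $2\times2$ matrix $\Phi$ and a unit vector $x$,
$$\Big|\log|\Phi x|-\tfrac12\log|\det\Phi|\Big|\le\tfrac12\log\operatorname{cond}\Phi.$$
By Birkhoff's theorem, almost surely $k^{-1}\log|\det\Phi_k(\epsilon)|\to E\log|\det(I+\epsilon Y_1)|$ for all rational $\epsilon\in[0,\epsilon_0]$. If $\epsilon_0|Y_k|\le1/2$, these functions of $\epsilon$ have a common Lipschitz constant, so the convergence holds on the whole interval. This proves (6). ∎

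*Proof of Corollary 4.* By the real Jordan form, a real $4\times4$ matrix without real eigenvalues is similar over $\mathbb R$ to a complex $2\times2$ matrix acting on $\mathbb C^2=\mathbb R^4$. Its real trace is twice the real part of its complex trace. Part (i) follows from Theorem 3.

For (ii), take the direct sum of $-I_{n-4}$ and a real matrix with eigenvalues $1\pm i$ and $-3\pm i$. Every nearby real matrix has $\mu_{\max}>0$. It is similar over $\mathbb R$ to the direct sum of a Hurwitz matrix and a $4\times4$ matrix with negative trace and no real eigenvalues. Apply (i) to the $4\times4$ block and leave the other block unperturbed. ∎

### G. Proof of Theorem 5

Let $\{A_k\}$ be the process of Theorem 3 with mean $\operatorname{diag}(1,-3)$, extended to negative times by stationarity. Let $\Phi_k$ denote its products. Apply Lemma 10 with $\rho=1/2$, and define
$$Y_k=(\xi_k,\xi_kA_{S_k}),\qquad f(x,(\xi,A))=2Ax+2(1-\xi)c_\omega(x)x.$$
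The average of $f$ is $\bar f_\omega$. Since $|c_\omega|\le5/2$ and $|\nabla c_\omega(x)|=O((1+|x|)^{-1})$, the field $f$ is globally Lipschitz in $x$.

When $\xi_k=0$, the state is multiplied by a complex scalar $1+2\epsilon c_\omega$. Its squared modulus is at most $1+25\epsilon^2$, because $\operatorname{Re}c_\omega\le0$. Such scalars commute with the remaining steps, so
$$|X_k|\le(1+25\epsilon^2)^{k/2}\,|\Phi_{S_k}(2\epsilon)X_0|.$$
Almost surely, $S_k/k\to1/2$. By (6), on a single event of probability one,
$$\limsup_{k\to\infty}\frac1k\log|X_k|\le-\epsilon+O(\epsilon^2)$$
for all $X_0$ and all small $\epsilon$. This proves (i).

For the average system, $|x_2(t)|\le e^{-3t}|x_2(0)|$. Writing $x_1=\varrho e^{i\vartheta}$, we obtain
$$\dot\varrho=\varrho\,\frac{1-\varrho^2-|x_2|^2}{1+|x|^2},\qquad\dot\vartheta=-\frac{\omega\varrho\sin\vartheta}{1+|x|^2}.$$
Thus $\varrho\to1$ whenever $\varrho(0)>0$.

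If $\omega=1$ and $|\vartheta(0)|<\pi$, then also $\vartheta\to0$. The linearization at $x^*$ has eigenvalues $-1,-\frac12,-4,-4$. This proves (ii).

If $\omega=0$, then $\vartheta$ is constant, and differentiation gives $\bar f_0=-\nabla\varphi$. The function $\varphi$ is coercive. Its critical points are the origin, where $\varphi=0$, and the circle $|x_1|=1$, $x_2=0$, where $\varphi=\frac12-\log2<0$. This proves (iii). ∎
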